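# Asymptotic Optimality of Synthetic Regressing Control: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic regressing control (SRC) regresses a treated unit on each control unit and combines the fits with weights chosen by a Mallows criterion. The main theorem of Zhu (2023) states that its post-treatment loss is asymptotically that of the best weights in hindsight. We show that this statement is false as printed, already with one control unit. We then prove a corrected theorem with the same weight criterion and conclusion, allowing a growing number of controls. The proof uses only Pythagoras' theorem, the triangle inequality and Markov's inequality. It requires second moments rather than fourth, gives a rate for the excess loss, and compares SRC with every affine combination of the controls. Four examples show that none of its four main conditions can be deleted.

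## 1. Introduction

A synthetic control predicts the untreated outcomes of one unit by combining the outcomes of other units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). In the SRC method of Zhu (2023), each control is first rescaled by a univariate regression, and the rescaled controls are then weighted by minimizing a Mallows criterion. The method's main guarantee is that its post-treatment loss, divided by the smallest loss over all admissible weights, tends to one in probability. The argument given for this uses five uniform comparisons with the risk, a moment inequality for quadratic forms, and two further estimates to pass to the post-treatment periods.

However, the guarantee cannot be proved at its printed strength, because it is false. If the post-treatment window has fixed length, weights chosen in hindsight can fit errors that no feasible rule can foresee. The statement can also fail with long windows.

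In this article we prove the same conclusion under corrected hypotheses. The idea is to avoid studying the best weights at all. Every SRC prediction lies in the span of the controls and a constant, which has dimension at most $J+1$ when there are $J$ controls. No weights can remove the part of the target orthogonal to that span, so it suffices to show that the SRC error *within* the span is small. This takes one comparison of the criterion at two points. No risk function or uniform convergence argument is needed.

Section 2 discusses earlier work. Section 3 recalls the printed theorem and refutes it. Section 4 gives the corrected conditions, examples showing their roles, and the theorem. Section 5 treats in-sample loss and stationary panels, and Section 6 discusses limitations. The whole proof of the corrected theorem is in Appendices A.1 and A.2, and it does not depend on the examples.

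## 2. Related Work

The closest work is Zhu (2023), from which we take the estimator, the working model and the optimality claim. We know of no other proof of the post-treatment claim for SRC. Zhu's argument follows the approach of Li (1987), developed for model averaging by Hansen (2007), Wan et al. (2010) and Zhang (2021). Bellec (2018) and Peng (2025, 2026) give oracle inequalities for Mallows averaging. These model-averaging results concern in-sample prediction.

Post-treatment optimality of other synthetic control estimators is studied by Zhang, Wang and Zhang (2022) and Zhang, Gong and Zhang (2026). Both impose stability between the two periods, and Section 5 borrows that idea. Agarwal et al. (2020) also link the two design matrices by a linear-algebraic condition. Xu and Zhang (2024) show that loss optimality of model averaging can fail when a candidate model is exactly correct. Our Example 2 is a version of that phenomenon for SRC.

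Our tools are standard. Comparing a least squares criterion at its minimizer and at the truth is known as the basic inequality (van de Geer, 2000). It has been applied to synthetic controls by Chernozhukov et al. (2021) and Cattaneo et al. (2021). Projection onto the span of the candidates is familiar from linear aggregation (Tsybakov, 2003). Our contribution is the corrected statement, the counterexamples, and the observation that these tools suffice.

## 3. Synthetic Regressing Control

### 3.1 Overview

Unit $1$ is treated and units $j=2,\dots,J+1$ are controls. There are $n=T_0$ pre-treatment periods and $m=T-T_0$ post-treatment periods. Limits are taken as $n\to\infty$, and $J$ and $m$ may depend on $n$. For nonnegative $A$ and $B$, we write $A=o_p(B)$ if $\Pr(A>\delta B)\to0$ for every $\delta>0$.

As in Zhu's analysis, the control outcomes $Y_{jt}$ are treated as a fixed design. Random controls are considered in Section 5. The untreated outcome of unit 1 is
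$$Y_{1t}(0)=\mu_{1t}+\epsilon_t,\qquad \mathbb E\epsilon_t=0,\quad \mathbb E\epsilon_t^2=\sigma^2 .$$
Let $\mathcal H_J=[0,1]^J$. Let $\theta_j^*$ be the slope minimizing the long-run mean squared error in the regression of $Y_{1t}(0)$ on $Y_{jt}$ and a constant. The *working model* is
$$\mu_{1t}=\alpha+\sum_j w_j^*\theta_j^*Y_{jt}+e_t,\qquad t=1,\dots,T, \tag{1}$$
where $w^*\in\mathcal H_J$, the intercept $\alpha$ collects the long-run means, and the $e_t$ are independent with mean zero.

Write $y_j,\mu,e,\epsilon\in\mathbb R^n$ for the pre-treatment vectors. A superscript $o$ marks their post-treatment counterparts in $\mathbb R^m$, and a bar denotes a pre-treatment average. We assume that no control vector $y_j$ is constant. With $\hat\theta_j$ the least squares slope of $y_1$ on $y_j$ and a constant, define
$$\hat y(w)=\bar y_1\mathbf 1+\sum_j w_j\hat\theta_j(y_j-\bar y_j\mathbf 1),\qquad
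\hat y^o(w)=\bar y_1\mathbf 1+\sum_j w_j\hat\theta_j(y_j^o-\bar y_j\mathbf 1).$$
Given a variance estimate $\hat\sigma^2\ge0$ computed from the pre-treatment data, the SRC weights $\hat w$ minimize
$$\mathcal C(w)=\|\hat y(w)-y_1\|^2+2\hat\sigma^2\sum_j w_j$$
over $\mathcal H_J$. The two losses are
$$L(w)=\|\hat y(w)-\mu\|^2,\qquad L^o(w)=\|\hat y^o(w)-\mu^o\|^2 .$$

Let $D$ be the value of $L^o(\mathbf 1)$ when $y_1$ is replaced by $\mu$ in the fit. The printed theorem, which is written for centered data, has the following hypotheses:

- (Z1) $\max_t\mathbb E\epsilon_t^4$ is bounded.
- (Z2) $\|\mu^o\|^2/m$ is bounded.
- (Z3) $Jm/n=o_p(D)$.
- (Z4) The working model (1) holds.

Its conclusion is
$$\frac{L^o(\hat w)}{\inf_{w\in\mathcal H_J}L^o(w)}\to_p1. \tag{2}$$

### 3.2 Oversights in the Printed Theorem

Two steps of the original argument fail. First, (Z3) concerns the single vector $w=\mathbf 1$, but it is used to bound an infimum over $\mathcal H_J$ from below. Second, (1) holds at $w^*$, but it is applied at an arbitrary $w$ while its residuals are treated as free of $w$. This is the step that carries the pre-treatment result over to the post-treatment loss.

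These gaps cannot be filled. In all our examples, $n$ is a multiple of four and the treatment has no effect. The $\epsilon_t$ are standard normal, the $r_t$ are uniform random signs, and all these variables are independent. The sequences $u_t$ and $v_t$ repeat the patterns $(1,-1,1,-1)$ and $(1,1,-1,-1)$, so $\mathbf 1,u,v$ are orthogonal on each block of four periods. Every example has bounded $\mu_{1t}$, so (Z1) and (Z2) hold.

**Example 1: A Short Window.** Fix $m\geq1$ and let
$$J=1,\qquad Y_{2t}=u_t,\qquad \mu_{1t}=u_t+2r_t .$$
Then (1) holds with $\theta_2^*=w^*=1$ and $e_t=2r_t$. Whether we regress $y_1$ or $\mu$ on $y_2$, the intercept is $O_p(n^{-1/2})$ and the slope is $1+O_p(n^{-1/2})$. Thus $D\to_p4m$, which gives (Z3). Also, uniformly in $w\in[0,1]$,
$$L^o(w)=\sum_{t=n+1}^T(w-1-2r_tu_t)^2+o_p(1).$$

If all $m$ products $r_tu_t$ equal $-1$, the ratio in (2) is $(1+\hat w)^2+o_p(1)$. If they all equal $1$, it is $(3-\hat w)^2/4+o_p(1)$. The first leading term is at least $16/9$ when $\hat w\ge1/3$, and the second is at least $16/9$ when $\hat w\le1/3$. Each sign pattern has probability $2^{-m}$ and is independent of $\hat w$. Hence
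$$\liminf_{n\to\infty}\Pr\Big(L^o(\hat w)>\tfrac32\inf_wL^o(w)\Big)\ge2^{-m}.$$
So (Z1)–(Z4) hold and (2) fails. It fails for every rule that chooses $w$ from the pre-treatment data.

The variance estimate also needs attention. Equation (19) of Zhu (2023) defines it as $\|y_1-\hat y(\mathbf 1)\|^2$, with no divisor. For the process of Example 1 with $m=n$, this gives $\hat\sigma^2/n\to_p5$. Then $\hat w=0$ with probability tending to one, and the ratio in (2) tends to $5/4$. Zhu's appendix instead uses the residual mean square from the regression on all controls. We allow any estimate with $\hat\sigma^2=O_p(1)$.

## 4. Asymptotic Optimality

### 4.1 A Corrected Framework

Let $Z=(\mathbf 1,y_2,\dots,y_{J+1})$ and $Z^o=(\mathbf 1,y_2^o,\dots,y_{J+1}^o)$. Let $P$ and $P^o$ be the orthogonal projections onto their column spaces. Neither matrix needs to have full rank. We use the following regularity condition.

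- (R) The $\epsilon_t$ are uncorrelated, $\max_{t\le n}\mathbb Ee_t^2\le c$ for a constant $c$, and $\hat\sigma^2=O_p(1)$.

The first and last parts of (R) are used in Zhu's proof, and the variance bound is ours. Under (1), the first two parts imply the last for the residual mean square $\|(I-P)y_1\|^2/(n-\operatorname{rank}P)$, whose expectation is at most $2(\sigma^2+c)$.

Define
$$\tau^2=\max_{n<t\le T}\mathbb Ee_t^2,\qquad 
\Delta=\sum_jw_j^*(\hat\theta_j-\theta_j^*)(y_j-\bar y_j\mathbf 1).$$
The four main conditions are:

- (A1) $Jm/n=o_p(\|e^o\|^2)$.
- (A2) $J\tau^2=o_p(\|e^o\|^2)$.
- (A3) For a constant $\kappa$ and all $\gamma\in\mathbb R^{J+1}$, $\ \|Z^o\gamma\|^2/m\le\kappa\|Z\gamma\|^2/n$.
- (A4) $\|\Delta\|^2=O_p(J)$.

Condition (A1) has the same rate as (Z3), but measures the error of the true combination of controls instead of the all-ones combination. Condition (A2) requires a long enough window. If the $e_t$ share a fixed law with finite positive variance, (A1) and (A2) together say exactly that $J=o(\min(n,m))$.

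Condition (A3) says that a combination of controls that is small before treatment remains small afterwards. It allows their means and covariances to change.

Condition (A4) is a bound that Zhu's proof asserts at every $w$, although it does not follow from (1). We need it only at $w^*$. By the triangle and Markov inequalities, it holds if $\sum_jw_j^*=O(\sqrt J)$ and, uniformly in $j$, $\|y_j-\bar y_j\mathbf 1\|^2=O(n)$ and $\mathbb E|\hat\theta_j-\theta_j^*|=O(n^{-1/2})$.

### 4.2 Rationale for the Conditions

Take any $\hat\sigma^2=O_p(1)$. Example 1 satisfies (R), (A1), (A3) with $\kappa=2$, and (A4). Thus (A2) cannot be deleted. Each of the next three examples likewise satisfies (Z1)–(Z4), (R), and all but one of (A1)–(A4), yet violates (2).

**Example 2: An Exact Working Model.** Let $J=2$, $m=n$, and
$$Y_{2t}=u_t,\qquad Y_{3t}=u_t+v_t,\qquad \mu_{1t}=2u_t+v_t .$$
Here $\theta^*=(2,3/2)$, $w^*=(1/2,2/3)$, $e_t=0$ and $D=5n/2$. We have $\tau=0$, $Z^o=Z$ and $\hat\theta-\theta^*=O_p(n^{-1/2})$, so only (A1) fails.

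Put $d(w)=\sum_jw_j\hat\theta_jy_j-\mu$. Then
$$L^o(w)=L(w)=n\bar\epsilon^2+\|d(w)\|^2 .$$
With probability tending to one, the weights $w_j=1/\hat\theta_j$ are admissible and give $d(w)=0$. The minimum loss is then $n\bar\epsilon^2=O_p(1)$.

If (2) held, we would therefore have $\|d(\hat w)\|=o_p(1)$, so $\hat w$ would converge to the interior point $w^*$. With probability tending to one, the first-order conditions would give
$$\hat\theta_j\,y_j^\top\{\epsilon-d(\hat w)\}=\hat\sigma^2,\qquad j=2,3.$$
Subtracting and dividing by $\sqrt n$ yields $(u-3v)^\top\epsilon/(2\sqrt n)\to_p0$. This is impossible, since that variable has law $N(0,5/2)$.

**Example 3: Controls That Separate.** Let $J=2$, $m=n$ and $Y_{2t}=u_t$. Let $Y_{3t}=u_t$ for $4<t\le n$, and $Y_{3t}=v_t$ otherwise. Consider the two processes
$$\mu_{1t}=Y_{kt}+r_t,\qquad k=2,3 .$$
Process $k$ satisfies (1) with $\theta_k^*=1$ and $e_t=r_t$, and with $w^*=(1,0)$ or $(0,1)$ respectively. Since $\|e^o\|^2=n$, $\tau=1$ and $\hat\theta_k=1+O_p(n^{-1/2})$, conditions (A1), (A2) and (A4) hold.

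Under either process, both slopes tend to one and the intercept tends to zero, whether computed from $y_1$ or from $\mu$. Hence $D/n\to_p2$ and, uniformly in $w$,
$$L^o(w)/n=1+\|w-w^*\|^2+o_p(1).$$
Thus (2) requires $\hat w\to_pw^*$.

The two laws of $y_1$ differ only in the first four coordinates, and their likelihood ratio is a fixed positive integrable function of those coordinates. Events whose probability tends to zero under one law therefore have the same property under the other. So $\hat w$ cannot have two different limits, and (2) fails for at least one process.

**Example 4: Slowly Converging Slopes.** Let $J=2$, $\rho=n^{-1/4}$ and $m=4\lceil\sqrt n\rceil$. Set $\mu_{1t}=Y_{2t}+Y_{3t}+\rho r_t$, where
$$(Y_{2t},Y_{3t})=\begin{cases}(u_t,\ v_t-\rho u_t),&t\le n,\\(-u_t,\ 2u_t),&n<t\le T,\\(u_t,\ v_t),&t>T.\end{cases}$$
Then $\theta^*=w^*=(1,1)$, $\tau=\rho$ and $\|e^o\|^2=m\rho^2$, so (A1) and (A2) hold. Condition (A3) holds because $Z^\top Z/n\to I$ and $Z^o$ has bounded entries.

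Both slopes are $1-\rho+O_p(\rho^2)$ and the intercept is $O_p(\rho^2)$, whether computed from $y_1$ or from $\mu$. At $w=(1,1)$, both partial derivatives of $\mathcal C$ equal $2\hat\sigma^2-2n\rho\hat\theta_2\hat\theta_3$. This is negative with probability tending to one, and convexity then gives $\hat w=(1,1)$.

The post-treatment errors are $-\rho(u_t+r_t)+O_p(\rho^2)$ at $w=(1,1)$, and $-\rho r_t+O_p(\rho^2)$ at $w=(1-\rho,1)$, uniformly in $t$. Consequently $D/(m\rho^2)\to_p2$, which gives (Z3), and the ratio in (2) is at least $2-o_p(1)$.

### 4.3 Optimality of $\hat w$

Let $F=\min_\gamma\|Z^o\gamma-\mu^o\|^2$ be the loss of the best affine combination of the controls, chosen in hindsight.

**Theorem 1.** *Assume the working model (1), (R), (A3) and (A4). Then*
$$F\le\inf_{w\in\mathcal H_J}L^o(w)\le L^o(\hat w)\le F+O_p\!\left(\frac{Jm}{n}+J\tau^2\right). \tag{3}$$
*If (A1) and (A2) also hold, then $L^o(\hat w)/F\to_p1$. In particular,*
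$$\frac{L^o(\hat w)}{\inf_{w\in\mathcal H_J}L^o(w)}\to_p1 .$$

Appendix A contains the proof. The term $Jm/n$ is the cost of estimating the coefficients, while $J\tau^2$ bounds what hindsight can gain by fitting the post-treatment errors. Conditions (Z1) and (Z2) are not used.

## 5. Extensions

With fixed controls, (1) requires approximation errors that have mean zero given the controls. In a random factor model these errors are usually correlated with the controls. The next result covers that case and does not assume (1).

Let $z_t=(1,Y_{2t},\dots,Y_{J+1,t},\mu_{1t})^\top$, which may now be random, and put
$$S=\frac1n\sum_{t\le n}z_tz_t^\top,\qquad S^o=\frac1m\sum_{n<t\le T}z_tz_t^\top .$$

**Theorem 2.** *Assume $\mathbb E[\epsilon\epsilon^\top\mid Z]=\sigma^2I$, $\hat\sigma^2=O_p(1)$ and $J=o_p(\inf_{w\in\mathcal H_J}L(w))$. Then*
$$\frac{L(\hat w)}{\inf_{w\in\mathcal H_J}L(w)}\to_p1 .$$
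*If also $\Pr\{(1-\delta)S\preceq S^o\preceq(1+\delta)S\}\to1$ for every $\delta>0$, then (2) holds.*

The first assertion corrects the in-sample theorem in Zhu's appendix. That theorem also imposes its growth condition only at $w=\mathbf 1$, and Example 2 refutes it.

For an application, let $J$ be fixed and $m\to\infty$. Suppose $z_t$ is stationary and ergodic, with a finite positive definite second-moment matrix. Then $S$ and $S^o$ converge in probability to that matrix, and $\inf_wL(w)\ge n\lambda_{\min}(S)$ by Appendix A.3. The growth and stability conditions therefore hold.

This covers the factor model $Y_{jt}(0)=\lambda_t^\top f_j+\epsilon_{jt}$ with $f_1\ne0$. It suffices that the factors be stationary and ergodic with identity covariance, and that the noise be i.i.d., of finite positive variance, and independent of the factors.

## 6. Discussion

The printed optimality theorem for SRC is false, but its conclusion has an elementary proof under the conditions of Section 4. Of the four main conditions, (A1) repairs a printed hypothesis, (A4) makes explicit a bound used in the original argument, and (A2) and (A3) are additions.

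The examples show that none of the four can simply be removed. They do not show that each is necessary for every process, and Theorem 2 gives a different sufficient set. Finally, when $m$ is fixed, Example 1 rules out a general guarantee of the form (2). For short windows, a benchmark based on expected loss is more suitable.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105, 493–505.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review* 93, 113–132.

Agarwal, A., Shah, D. and Shen, D. (2020). On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

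Cattaneo, M. D., Feng, Y. and Titiunik, R. (2021). Prediction intervals for synthetic control methods. *Journal of the American Statistical Association* 116, 1865–1880.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *Journal of the American Statistical Association* 116, 1849–1864.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics* 15, 958–975.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

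van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Xu, W. and Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhang, L., Gong, S. and Zhang, X. (2026). Synthetic control method with mixed frequency data. arXiv:2605.12136.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhang, X., Wang, W. and Zhang, X. (2022). Asymptotic properties of the synthetic control method. arXiv:2211.12095.

Zhu, R. J. B. (2023). Synthetic regressing control. arXiv:2306.02584. We refer to the version containing the post-treatment theorem.

## Appendix A: Proofs of Results

### A.1 An In-Sample Inequality

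**Lemma 3.** *For every $g\in\mathbb R^n$ and $w\in\mathcal H_J$,*
$$\|\hat y(\hat w)-g\|\le\|\hat y(w)-g\|+2\|P(y_1-g)\|+\sqrt{2\hat\sigma^2J}.$$

*Proof.* Put $h=g+P(y_1-g)$, so that $Ph=Py_1$. Every $\hat y(w)$ lies in the range of $P$. By Pythagoras' theorem, replacing $y_1$ by $h$ as the target in $\mathcal C(w)$ therefore changes it by an amount that does not depend on $w$. The penalty lies in $[0,2\hat\sigma^2J]$, so $\mathcal C(\hat w)\le\mathcal C(w)$ gives
$$\|\hat y(\hat w)-h\|\le\|\hat y(w)-h\|+\sqrt{2\hat\sigma^2J}.$$
Now replace $h$ by $g$ on each side, using the triangle inequality. $\square$

### A.2 Proof of Theorem 1

If $\xi$ has uncorrelated mean-zero entries with variances at most $s^2$, and $\Pi$ is a fixed orthogonal projection, then
$$\mathbb E\|\Pi\xi\|^2=\sum_t\Pi_{tt}\,\mathbb E\xi_t^2\le s^2\operatorname{rank}\Pi .$$
Apply this to $\epsilon$, $e$ and $e^o$ separately, and put $\eta=e+\epsilon$. Both $P$ and $P^o$ have rank at most $J+1$, so Markov's inequality gives
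$$\|P\eta\|^2=O_p(J),\qquad\|P^oe^o\|^2=O_p(J\tau^2). \tag{A.1}$$

*Before treatment.* By (1), there is one vector $\gamma^*$ with $\mu=Z\gamma^*+e$ and $\mu^o=Z^o\gamma^*+e^o$. Likewise, there is one vector $\hat\gamma$ with $\hat y(\hat w)=Z\hat\gamma$ and $\hat y^o(\hat w)=Z^o\hat\gamma$. The definitions give
$$y_1-Z\gamma^*=\eta,\qquad\hat y(w^*)-Z\gamma^*=\Delta+\bar\eta\mathbf 1 .$$
Also $\|\bar\eta\mathbf 1\|\le\|P\eta\|$, since $\mathbf 1$ is a column of $Z$. Lemma 3 with $g=Z\gamma^*$ and $w=w^*$, followed by (A4), (A.1) and (R), yields
$$\|Z(\hat\gamma-\gamma^*)\|\le\|\Delta\|+3\|P\eta\|+\sqrt{2\hat\sigma^2J}=O_p(\sqrt J). \tag{A.2}$$

*After treatment.* Every $\hat y^o(w)$ lies in the column space of $Z^o$, so
$$L^o(w)\ge F=\|e^o\|^2-\|P^oe^o\|^2 .$$
Pythagoras' theorem and (A3) give
$$L^o(\hat w)-F=\|Z^o(\hat\gamma-\gamma^*)-P^oe^o\|^2\le\frac{2\kappa m}{n}\|Z(\hat\gamma-\gamma^*)\|^2+2\|P^oe^o\|^2 .$$
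With (A.1) and (A.2), this proves (3). Under (A1) and (A2), both $L^o(\hat w)-F$ and $\|e^o\|^2-F$ are $o_p(\|e^o\|^2)$. Hence $L^o(\hat w)/F\to_p1$, and (2) follows from (3). $\square$

### A.3 Proof of Theorem 2

Conditioning on $Z$ gives $\mathbb E\|P\epsilon\|^2\le\sigma^2(J+1)$. Lemma 3 with $g=\mu$ therefore shows that
$$\sqrt{L(\hat w)}\le\inf_w\sqrt{L(w)}+O_p(\sqrt J),$$
which proves the first assertion.

For each $w$, the prediction error at every time $t$ is $a(w)^\top z_t$, where $a(w)$ does not depend on $t$ and has last coordinate $-1$. Thus
$$L(w)=n\,a(w)^\top Sa(w)\ge n\lambda_{\min}(S),\qquad L^o(w)=m\,a(w)^\top S^oa(w).$$
For $0<\delta<1$, it follows that, with probability tending to one,
$$1\le\frac{L^o(\hat w)}{\inf_wL^o(w)}\le\frac{1+\delta}{1-\delta}\cdot\frac{L(\hat w)}{\inf_wL(w)} .$$
Since $\delta$ is arbitrary, (2) follows. $\square$
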